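\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ISE}{\textup{ISE}}
\newcommand{\MISE}{\textup{MISE}}
\newcommand{\CV}{\textup{CV}}
\newcommand{\Wb}{\overline{W}}

\begin{document}

\title{A sharp moment threshold for bandwidth selection with length-biased and size-biased data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jones' kernel estimator corrects a sampling bias through inverse weights. We determine how many moments of these weights are needed for bandwidth selection to succeed. The weight function is $y^r$, $r>0$, and the risk is the expected integrated squared error. We take its worst case over densities with a second derivative bounded in $L_2$ and a bounded $p$-th moment of the normalised inverse weight, $1<p\le2$. The minimax rate is $n^{-8(p-1)/(5p)}$, and Jones' estimator with a nonnegative unimodal kernel attains it for some bandwidth selector if and only if $p\ge8/5$. Below this threshold even the best bandwidth for each sample has risk of order $n^{-(p-1)}$. Plug-in selectors with a scale factor bounded away from zero and infinity match this oracle in order for every $p$. Deleting the smallest observation makes them minimax in rate for every $p$. We also show that unrestricted cross-validation has infinite risk at every sample size when the logarithm of the weight is unbounded.
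\end{abstract}

\section{Introduction}

Many sampling schemes favour large units. Long fibres are gripped more easily than short ones, long spells of a disease are found more often by a survey, and particles may be recorded in proportion to their area or volume. The density of interest, $f$, is then seen only through a variable $Y$ with density
\[
f_Y(y)=\frac{\omega(y)f(y)}{\mu_\omega},\quad y>0,\qquad \mu_\omega=\int\omega(y)f(y)\,dy,
\]
where the weight function $\omega$ is known. The choice $\omega(y)=y^r$ gives size-biased data of order $r$, and $r=1$ gives length-biased data. The bias is undone by the inverse weight $W(y)=\mu_\omega/\omega(y)$. The variable $W=W(Y)$ has mean one, but it need not have any higher moment.

Estimation of the distribution function by inverse weighting is due to \citet{Cox}; see also \citet{Vardi}. \citet{Jones} smoothed that estimator with a kernel and found the usual asymptotic variance multiplied by $E[W^2]$. \citet{Efromovich} obtained sharp minimax constants in a setting where the bias likewise leaves the rate of convergence unchanged. Adaptive procedures were developed by \citet{Brunel}, \citet{Chesneau} and \citet{Comte}.

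Cross-validation bandwidths for weighted data were studied by \citet{Wu} and \citet{Guillamon}. \citet{BGM} introduced a rule-of-thumb and bootstrap selectors, supported by expansions that assume $E[W^6]<\infty$. They compared the selectors by simulating the expected integrated squared error, against two benchmarks: the best bandwidth for each sample, $h_{\ISE}$, and the best non-random bandwidth, $h_{\MISE}$. We ask how far the moment assumption can be lowered before the selectors, or the benchmarks themselves, lose the optimal rate.

We answer this for every $\omega(y)=y^r$, $r>0$, and for symmetric unimodal probability kernels. Fix $1<p\le2$, and consider the densities for which $\int(f'')^2$ and $E[W^p]$ are bounded by given constants. The worst-case risks have the following exact orders.
\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{lcc}\hline
 & $1<p<8/5$ & $8/5\le p\le2$\\ \hline
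Jones' estimator with $h_{\MISE}$ & $n^{-4(p-1)/5}$ & $n^{-4(p-1)/5}$\\
Jones' estimator with $h_{\ISE}$ & $n^{-(p-1)}$ & $n^{-8(p-1)/(5p)}$\\
Best of all estimators & $n^{-8(p-1)/(5p)}$ & $n^{-8(p-1)/(5p)}$\\ \hline
\end{tabular}
\end{center}
The second row is a lower bound for every bandwidth selector. The plug-in selectors of \citet{BGM} attain it once their scale factor is confined to a fixed compact subinterval of $(0,\infty)$. They attain the third row if the smallest observation is deleted first. Neither step requires knowledge of $p$. For length-biased data the least favourable densities must vary with $n$. For $r>5/2$ the gaps between the rows also occur at fixed gamma densities.

To our knowledge, the threshold $8/5$ is new. The lower bounds of \citet{HallMarron} for complete data concern the relative error of a selector and do not affect the order of the risk. Several of our ingredients have precedents. Slower minimax rates under a vanishing design density are known in regression \citep{APS}. The rate $n^{-(p-1)/p}$ for a mean with $p$ moments, and its proof by a rarely observed component, appear in \citet{DLLO}. Large weights are truncated or trimmed in importance sampling \citep{Ionides} and in inverse probability weighting \citep{MaWang,Hill}, and the benefit of removing a fixed number of extreme terms from a sum is classical \citep{Mori}. Bandwidths based on the effective sample size of \citet{Kish} are used for weighted Monte Carlo output \citep{Lewis}.

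Section 2 gives upper and lower risk bounds for finite $n$. Section 3 derives the threshold and examines the rule-of-thumb and cross-validation. Section 4 contains examples, Section 5 our conclusions and Section 6 two extensions. The proofs are in the appendices.

\section{Theoretical developments}

Let $Y_1,\ldots,Y_n$ be independent with density $f_Y$, with order statistics $Y_{(1)}<\cdots<Y_{(n)}$, and put $W_i=W(Y_i)$. Jones' estimator is
\[
\hat f_h(y)=\sum_{i=1}^n w_iK_h(y-Y_i),\qquad w_i=\frac{W_i}{n\Wb},\qquad \Wb=\frac1n\sum_{i=1}^nW_i,
\]
where $K_h=h^{-1}K(\cdot/h)$. The $w_i$ do not involve the unknown $\mu_\omega$. The \emph{trimmed estimator} $\check f_h$ is defined in the same way, with $Y_{(1)}$ left out of every sum.

We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, $R(g)=\|g\|^2$, and $\varphi_g$ for the Fourier transform of a function or measure $g$. The error criteria are
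\[
\ISE(h)=\|\hat f_h-f\|^2\quad\mbox{and, for non-random $h$,}\quad \MISE(h)=E[\ISE(h)].
\]
The risk of a selector $\hat h$ is $E[\ISE(\hat h)]$, which is the measure $m_1$ of \citet{BGM}. It is never smaller than $E[\inf_h\ISE(h)]$. All infima are over $h>0$.

Let $S=\sum_iw_i^2$, so that $1/S$ is Kish's effective sample size. We say that $\hat h$ is a \emph{plug-in bandwidth} if, for constants $0<s_0\le s_1<\infty$,
\begin{equation}\label{plug}
\hat h=\hat s\,S^{1/5},\qquad s_0(1+\Wb)^{-1/2}\le\hat s\le s_1 .
\end{equation}
The scale factor $\hat s$ may depend on the data in any way. In particular, every statistic with values in $[s_0,s_1]$ is allowed. For the trimmed estimator, $S$ and $\Wb$ are computed without $Y_{(1)}$. The statistic $\hat\mu\hat c/n$ of \citet{BGM} equals $S$. Hence their selectors $\hat h_{\textup{RT}}$, $\hat h_{\textup{Bopt}}$ and $\hat h_{\textup{B}_{\textup{RT}}}$ all have the form $\hat sS^{1/5}$, and they satisfy \eqref{plug} once $\hat s$ is clipped to $[s_0,s_1]$.

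We use the following hypotheses:
\begin{itemize}
\item[(A.1)] $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$, with $\mu_2(K)=\int u^2K(u)du<\infty$;
\item[(A.2)] $\omega$ is positive and nondecreasing on $(0,\infty)$;
\item[(A.3)] $f$ vanishes on $(-\infty,0]$ and has a locally absolutely continuous derivative on $\mathbb R$, with $R(f'')\le L$ and $\mu_\omega<\infty$;
\item[(A.4)] $t\in(0,1/8]$ is a number such that $E[W\min(W,nt)]\le nt^2$;
\item[(A.5)] $|\varphi_f(u)|\ge1/2$ for $|u|\le u_0$, where $u_0>0$.
\end{itemize}
Condition (A.4) imposes no moment, since for fixed $f$ it holds along some sequence $t\to0$. The number $t$ plays the role that $n^{-1/2}$ has for complete data. Every density satisfies (A.5) for some $u_0$.

Our bounds are expressed through the largest weight,
\[
\tau=\frac1n\max_iW_i,\qquad\bar\tau=\min(\tau,1).
\]

\begin{theorem}\label{th:upper}
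Assume (A.1) to (A.4). For every non-random $h>0$ and every plug-in bandwidth $\hat h$ for the estimator concerned,
\begin{align}
\MISE(h)&\le C\left\{h^4+\frac{t^2+E[\bar\tau^2]}{h}\right\},\label{up1}\\
E\|\hat f_{\hat h}-f\|^2&\le C\left\{t^{8/5}+E\left[\min(\tau^{8/5},\tau^{1/2})\right]+n^{1/5}e^{-c/t^2}\right\},\label{up2}\\
E\|\check f_{\hat h}-f\|^2&\le C\left\{t^{8/5}+n^{1/5}e^{-c/t^2}\right\}.\label{up3}
\end{align}
The positive constants $C$ and $c$ depend only on $K$, $L$, $s_0$ and $s_1$.
\end{theorem}

The next result shows that no choice of bandwidth removes the contribution of the largest weight. We write $E[X;B]$ for $E[X1_B]$.

\begin{theorem}\label{th:lower}
There are $A\ge2$ and $c>0$, depending only on $K$, $L$ and $u_0$, with the following property. Under (A.1) to (A.5), if $At\le1$, then
\begin{equation}\label{low1}
E\Big[\inf_h\ISE(h)\Big]\ge c\,E[\bar\tau^{8/5};\tau\ge At].
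\end{equation}
If, in addition, $V=E[\bar\tau^2;\tau\ge At]$ is at least $t^2$, then
\begin{equation}\label{low2}
\inf_h\MISE(h)\ge c\,V^{4/5}.
\end{equation}
\end{theorem}

The exponent $8/5$ has a simple origin. An observation of weight $\bar\tau$ adds a term of order $\bar\tau^2/h$ to the error, and balancing it with the squared bias $h^4$ leaves $\bar\tau^{8/5}$. A selector can strike this balance in each sample, so it needs a moment of order $8/5$. A non-random bandwidth can only strike it on average, so it needs a moment of order two.

\section{Bandwidth selection}

\subsection{The best possible rates}

For $1<p\le2$, $L>0$ and $M>1$, let $\mathcal F_p$ be the class of densities that satisfy (A.3) and $E[W^p]\le M$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

\begin{theorem}\label{th:rates}
Assume (A.1), let $\omega(y)=y^r$ with $r>0$, and let $\mathcal F=\mathcal F_p$. Let $\hat h$ be any plug-in bandwidth for the estimator concerned. Then
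\begin{align}
\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|^2\asymp\sup_{f\in\mathcal F}E\|\check f_{\hat h}-f\|^2&\asymp n^{-8(p-1)/(5p)},\label{rate1}\\
\sup_{f\in\mathcal F}E\Big[\inf_h\ISE(h)\Big]\asymp\sup_{f\in\mathcal F}E[\ISE(\hat h)]&\asymp n^{-8(p-1)/(5p)}+n^{-(p-1)},\label{rate2}\\
\sup_{f\in\mathcal F}\inf_h\MISE(h)&\asymp n^{-4(p-1)/5},\label{rate3}
\end{align}
where $\tilde f$ ranges over all estimators. In particular, some bandwidth selector gives Jones' estimator the minimax rate if and only if $p\ge8/5$. A non-random bandwidth does so if and only if $p=2$.
\end{theorem}

The lower bounds in \eqref{rate2} and \eqref{rate3} allow the bandwidth to depend on $f$. They are proved with infinitely differentiable densities of compact support in $(0,\infty)$, so they do not come from a boundary effect.

\subsection{Rule-of-thumb}

On a bounded interval, smoothness alone determines the relevant moment, and the rule-of-thumb needs no clipping. Define
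\[
\hat h_{\textup{RT}}=\left(\frac{8\sqrt\pi\,R(K)\,S}{3\mu_2^2(K)}\right)^{1/5}\hat\sigma,\qquad
\hat\sigma^2=\sum_iw_iY_i^2-\Big(\sum_iw_iY_i\Big)^2 .
\]
For length-biased data this is the rule of \citet{BGM}. For the trimmed estimator we compute it without $Y_{(1)}$. Let $\mathcal G$ be the class of densities that satisfy (A.3) and vanish outside $[0,1]$.

\begin{theorem}\label{th:rt}
Assume (A.1), let $\omega(y)=y^r$ with $r>5/2$, $r\ne25/6$, and let $L$ exceed a suitable absolute constant. Then \eqref{rate1} to \eqref{rate3} hold with $\mathcal F=\mathcal G$, $p=1+5/(2r)$ and $\hat h=\hat h_{\textup{RT}}$. Thus Jones' estimator attains the minimax rate $n^{-8/(2r+5)}$ with the rule-of-thumb if $r<25/6$, and with no selector if $r>25/6$.
\end{theorem}

\subsection{Cross-validation}

The competitor in \citet{BGM} is the minimiser of
\[
\CV(h)=\|\hat f_h\|^2-2\sum_{i=1}^nw_i\sum_{j\ne i}\frac{w_j}{1-w_i}K_h(Y_i-Y_j).
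\]
No moment condition can make its risk finite.

\begin{theorem}\label{th:cv}
Assume (A.1) and $f\in L_2(\mathbb R)$, and suppose that $\log W$ is not essentially bounded. If $\hat h_{\CV}$ minimises $\CV$ over $(0,\infty)$, then $E[\ISE(\hat h_{\CV})]=\infty$ for every $n\ge2$.
\end{theorem}

For length-biased data the condition on $W$ holds whenever the support of $f$ reaches the origin or is unbounded. The mechanism is related to the collapse of cross-validation under tied data \citep{Silverman}; with weights, a single near tie suffices. The theorem concerns the unrestricted minimiser, and a simulation over a finite grid of bandwidths will not display the divergence.

\begin{remark}\normalfont
The weights are responsible for this. Suppose that $\omega$ is constant, $f$ is bounded, $K$ is supported in $[-1,1]$ and $n>1+4K(0)/R(K)$. Let $d_2$ be the second smallest of the pairwise distances. For $h\le d_2$,
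\[
h\,\CV(h)\ge\frac{R(K)}{n}-\frac{4K(0)}{n(n-1)}>0,
\]
whereas $h\,\CV(h)\to R(K)-2K(0)<0$ as $h\to\infty$. Hence $\hat h_{\CV}>d_2$. Since $P(d_2\le x)=O(x^2)$ as $x\to0$, both $E[1/\hat h_{\CV}]$ and the risk are finite.
\end{remark}

\section{Examples}

Condition (A.3) implies $f(y)\le L^{1/2}y^{3/2}$. For $r<5/2$, and so for length-biased data, each fixed density satisfying it therefore has $E[W^2]<\infty$. In that range Theorem \ref{th:rates} describes a failure of uniformity. For larger $r$ the rates appear at a single standard density.

\begin{corollary}\label{cor:gamma}
Assume (A.1). Let $f$ be a gamma density with shape $\beta>5/2$, let $\omega(y)=y^r$ with $r>\beta$, and put $a_n=n^{-8\beta/\{5(\beta+r)\}}$. For every plug-in bandwidth,
\[
E\Big[\inf_h\ISE(h)\Big]\asymp E[\ISE(\hat h)]\asymp
\begin{cases}a_n,&r<5\beta/3,\\ a_n\log n,&r=5\beta/3,\\ n^{-\beta/r},&r>5\beta/3.\end{cases}
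\]
Moreover $\inf_h\MISE(h)\asymp n^{-4\beta/(5r)}$ and $E\|\check f_{\hat h}-f\|^2=O(a_n)$.
\end{corollary}

For instance, take $\beta=3$ and $r=6$. The best non-random bandwidth has risk of order $n^{-2/5}$, and the best bandwidth for each sample has risk of order $n^{-1/2}$. Deleting one observation and using $S^{1/5}$ gives $O(n^{-8/15})$, which beats both benchmarks by a power of $n$.

Table \ref{tab} lists three cases of Theorem \ref{th:rt}. The first is volume-biased sampling.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{ccccc}\hline
$r$&$p$&$h_{\MISE}$&$h_{\ISE}$ and $\hat h_{\textup{RT}}$&minimax, and trimmed with $\hat h_{\textup{RT}}$\\ \hline
3&11/6&2/3&8/11&8/11\\
4&13/8&1/2&8/13&8/13\\
6&17/12&1/3&5/12&8/17\\ \hline
\end{tabular}
\caption{Exponents $\alpha$ of the worst-case risk $n^{-\alpha}$ over $\mathcal G$.}\label{tab}
\end{table}

\section{Conclusions}

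Over the classes considered, plug-in selectors satisfying \eqref{plug} have the best order of risk that any bandwidth can give to Jones' estimator. For this order to be minimax, a moment of order $8/5$ is enough, and no lower order is. Below $8/5$ the loss is caused by the single largest weight, and it disappears when that observation is deleted. These results concern orders of magnitude. We have not determined the constants.

\section{Further extensions}

Giving each observation its own bandwidth does not overcome the threshold. Consider $\sum_iw_iK_{h_i}(\cdot-Y_i)$, where the $h_i$ may depend on the data and on $f$, and take the density \eqref{bumps} with $T=C'n$. By Appendices B and C, with probability at least $cn^{1-p}$ an observation of weight at least $1/9$ lies to the left of the main component. The estimator then gives mass at most $17/18$ to the interval carrying that component. This interval has fixed length and its true mass tends to one. By the Cauchy--Schwarz inequality the squared error is bounded below on this event, so the worst-case risk is still at least $cn^{1-p}$.

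If $t$ is known, the upper bounds extend to any positive measurable $\omega$. Order the points by the value of $\omega$, break ties by location, and use $\hat h=\max(S,t^2)^{1/5}$. In Appendix A, read $F$, $G$ and $f^\pm$ with respect to this order. The only step that needs the usual order is the bound $\|K_{\hat h}*f^-\|^2\le Cm^{8/5}$. It can be replaced by $R(K)m^2/t^{2/5}$, whose mean is also $O(t^{8/5})$. The larger bandwidth adds $O(t^{8/5})$ to the squared bias.

\begin{thebibliography}{99}\small

\bibitem[Antoniadis et~al.(2014)]{APS}
Antoniadis, A., Pensky, M., and Sapatinas, T. (2014), `Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity', \emph{ESAIM: Probability and Statistics}, 18, 1--41.

\bibitem[Borrajo et~al.(2017)]{BGM}
Borrajo, M.I., Gonz\'alez-Manteiga, W., and Mart\'inez-Miranda, M.D. (2017), `Bandwidth selection for kernel density estimation with length-biased data', \emph{Journal of Nonparametric Statistics}, 29, 636--668. arXiv:1606.05584.

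\bibitem[Brunel et~al.(2009)]{Brunel}
Brunel, E., Comte, F., and Guilloux, A. (2009), `Nonparametric density estimation in presence of bias and censoring', \emph{Test}, 18, 166--194.

\bibitem[Chesneau(2010)]{Chesneau}
Chesneau, C. (2010), `Wavelet block thresholding for density estimation in the presence of bias', \emph{Journal of the Korean Statistical Society}, 39, 43--53.

\bibitem[Comte and Rebafka(2016)]{Comte}
Comte, F., and Rebafka, T. (2016), `Nonparametric weighted estimators for biased data', \emph{Journal of Statistical Planning and Inference}, 174, 104--128.

\bibitem[Cox(1969)]{Cox}
Cox, D.R. (1969), `Some sampling problems in technology', in \emph{New Developments in Survey Sampling}, Wiley, 506--527.

\bibitem[Devroye et~al.(2016)]{DLLO}
Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.I. (2016), `Sub-Gaussian mean estimators', \emph{Annals of Statistics}, 44, 2695--2725.

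\bibitem[Efromovich(2004)]{Efromovich}
Efromovich, S. (2004), `Density estimation for biased data', \emph{Annals of Statistics}, 32, 1137--1161.

\bibitem[Guillam\'on et~al.(1998)]{Guillamon}
Guillam\'on, A., Navarro, J., and Ruiz, J.M. (1998), `Kernel density estimation using weighted data', \emph{Communications in Statistics -- Theory and Methods}, 27, 2123--2135.

\bibitem[Hall and Marron(1991)]{HallMarron}
Hall, P., and Marron, J.S. (1991), `Lower bounds for bandwidth selection in density estimation', \emph{Probability Theory and Related Fields}, 90, 149--173.

\bibitem[Hill and Chaudhuri(2024)]{Hill}
Hill, J.B., and Chaudhuri, S. (2024), `Heavy tail robust estimation and inference for average treatment effects', arXiv:2412.08458.

\bibitem[Ionides(2008)]{Ionides}
Ionides, E.L. (2008), `Truncated importance sampling', \emph{Journal of Computational and Graphical Statistics}, 17, 295--311.

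\bibitem[Jones(1991)]{Jones}
Jones, M.C. (1991), `Kernel density estimation for length biased data', \emph{Biometrika}, 78, 511--519.

\bibitem[Kish(1965)]{Kish}
Kish, L. (1965), \emph{Survey Sampling}, Wiley.

\bibitem[Lewis(2019)]{Lewis}
Lewis, A. (2019), `GetDist: a Python package for analysing Monte Carlo samples', arXiv:1910.13970.

\bibitem[Ma and Wang(2020)]{MaWang}
Ma, X., and Wang, J. (2020), `Robust inference using inverse probability weighting', \emph{Journal of the American Statistical Association}, 115, 1851--1860.

\bibitem[Mori(1976)]{Mori}
Mori, T. (1976), `The strong law of large numbers when extreme terms are excluded from sums', \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 36, 189--194.

\bibitem[Silverman(1986)]{Silverman}
Silverman, B.W. (1986), \emph{Density Estimation for Statistics and Data Analysis}, Chapman and Hall.

\bibitem[Vardi(1982)]{Vardi}
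Vardi, Y. (1982), `Nonparametric estimation in the presence of length bias', \emph{Annals of Statistics}, 10, 616--620.

\bibitem[Wu(1997)]{Wu}
Wu, C.O. (1997), `A cross-validation bandwidth choice for kernel density estimates with selection biased data', \emph{Journal of Multivariate Analysis}, 61, 38--60.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:upper}}

Let $F$ and $G$ be the distribution functions of $f$ and $f_Y$, so that $dF=W\,dG$. The constants $C$ and $c$ may change from line to line.

\medskip\noindent\emph{Preliminary bounds}\\
By (A.1), $K$ is a density of bounded variation with a finite positive variance. Hence
\begin{equation}\label{kernel}
|\varphi_K(u)|\le C\min(1,|u|^{-1}),\qquad c\min(u^2,1)\le1-\varphi_K(u)\le Cu^2 .
\end{equation}
By Plancherel's identity, $b_h=K_h*f-f$ satisfies $\|b_h\|\le Ch^2$. Also, $\|K_h*\lambda\|^2\le\lambda(\mathbb R)^2R(K)/h$ for every finite positive measure $\lambda$.

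We need the interpolation inequality
\begin{equation}\label{interp}
\int_{-\infty}^yf^2\le CF(y)^{8/5},\qquad\mbox{and in particular}\quad\|f\|\le C .
\end{equation}
On an interval $I$ of length $\ell$, $f$ differs from a linear function by at most $\ell^{3/2}\|f''1_I\|$. The equivalence of norms on linear functions then gives
\[
\int_If^2\le C\ell^{-1}\Big(\int_If\Big)^2+C\ell^4\int_I(f'')^2 .
\]
Summing over a partition of $(-\infty,y]$ with $\ell=F(y)^{2/5}$ proves \eqref{interp}.

Condition (A.4) yields
\begin{equation}\label{tails}
E[W;W>nt]\le t,\qquad P(W>nt)\le1/n,\qquad E[W^2;W\le nt]\le nt^2 .
\end{equation}
It follows that $nt^2\ge(E[W;W\le nt])^2\ge49/64$, and so $n\ge49$.

\medskip\noindent\emph{Conditioning on the smallest retained observation}\\
We treat both estimators together and write $\hat f_h$ for either. Let $k=1$ for Jones' estimator and $k=2$ for the trimmed one. Put $Z=Y_{(k)}$, let $E_Z$ denote expectation given $Z$, and define
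\[
\tau=\frac{W(Z)}n,\quad m=F(Z),\quad\kappa=\frac{n-k}{n\{1-G(Z)\}},\quad f^-=f1_{(-\infty,Z]},\quad f^+=f-f^- .
\]
For $k=1$ this is the $\tau$ of Section 2. Note that $\kappa\ge1/2$. Define also
\[
\xi=\frac1n\sum_{i\ge k}W(Y_{(i)})\delta_{Y_{(i)}}-\kappa f^+(y)\,dy,\qquad Q=\frac1{n^2}\sum_{i\ge k}W(Y_{(i)})^2 .
\]
Then $S=Q/\Wb^2$ and $\Wb-\kappa=\varphi_\xi(0)-\kappa m$.

Given $Z$, the $n-k$ larger observations form an independent sample from $G$ conditioned on $(Z,\infty)$. By (A.2) their inverse weights are at most $n\tau$. Thus $\xi$ is $\tau\delta_Z$ plus a sum of $n-k$ conditionally independent centred measures, each of total variation at most $2\tau$. Put
\[
v=E_Z[Q]=\tau^2+\frac\kappa n\int_Z^\infty W^2dG .
\]
The centred summands of $\varphi_\xi(u)$ are bounded by $2\sqrt v$, and their variances add up to at most $v$. Moreover $Q\ge\tau^2$, and $Q$ has conditional variance at most $\tau^2v$, so that $P(Q<v/2\mid Z)\le4\tau^2/v$. Therefore
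\begin{equation}\label{moments}
E_Z|\varphi_\xi(u)|^4\le Cv^2\quad\mbox{for all }u,\qquad E_Z[v/Q]\le6 .
\end{equation}

Since $\min(W,n\tau)\le\max(1,\tau/t)\min(W,nt)$, condition (A.4) gives
\begin{equation}\label{vbound}
\kappa\le2\quad\mbox{and}\quad v\le3\max(\tau,t)^2\qquad\mbox{if }G(Z)\le1/2 .
\end{equation}
Here $P\{G(Z)>1/2\}\le(n+1)2^{-n}$. By \eqref{tails} and the Cauchy--Schwarz inequality, $m\le t+t\{nG(Z)\}^{1/2}$, and $E[nG(Z)]\le2$. If $\tau>t$, then $W(y)>nt$ for all $y\le Z$. Hence
\begin{equation}\label{mbound}
E[m^2]\le6t^2,\qquad\mbox{and}\qquad m\le t,\quad G(Z)\le1/n\quad\mbox{if }\tau>t .
\end{equation}

Let $N(h)=\int\min\{1,(hu)^{-2}\}|\varphi_\xi(u)|^2du$, which is nonincreasing in $h$. By \eqref{kernel}, \eqref{moments} and Minkowski's inequality, for all $h,g>0$,
\begin{equation}\label{noise}
\|K_h*\xi\|^2\le C\max(1,g^2/h^2)N(g),\qquad E_Z[N(g)^2]\le Cv^2/g^2 .
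\end{equation}
Finally, $\hat f_h-f=b_h+\Delta_h$, where $\Delta_h=\hat f_h-K_h*f$ can be written in two ways:
\begin{align}
\Delta_h&=\Wb^{\,-1}K_h*\xi-K_h*f^-+(\kappa/\Wb-1)K_h*f^+\label{dec1}\\
&=\kappa^{-1}K_h*\xi-K_h*f^-+(1-\Wb/\kappa)\hat f_h .\label{dec2}
\end{align}

\medskip\noindent\emph{Non-random bandwidths}\\
We always have $\|\Delta_h\|^2\le4R(K)/h$. From \eqref{dec2} we also obtain
\[
\sup_{h\ge g}\|\Delta_h\|^2\le C\left[N(g)+\{m^2+\varphi_\xi(0)^2\}/g\right].
\]
Together these give
\begin{equation}\label{sup}
E_Z\Big[\sup_{h\ge g}\|\Delta_h\|^2\Big]\le\frac{C\min(1,v+m^2)}g .
\end{equation}
Now use \eqref{vbound}, \eqref{mbound} and $(n+1)2^{-n}\le Ct^2$. The result is
\begin{equation}\label{stoch}
E\|\Delta_h\|^2\le C(t^2+E[\bar\tau^2])/h,
\end{equation}
which proves \eqref{up1}.

\medskip\noindent\emph{Plug-in bandwidths}\\
We consider three events that cover the sample space. On the first two we use the crude bound $\|\hat f_{\hat h}-f\|^2\le C+C/\hat h$.

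(a) Suppose that $\tau>1$. Then $\Wb\ge\tau>1$ and $S\ge\tau^2/\Wb^2$, so \eqref{plug} gives $1/\hat h\le C\Wb^{9/10}\tau^{-2/5}$. By \eqref{mbound} and \eqref{vbound}, $E_Z[\Wb]\le\tau+\kappa\le3\tau$. By Jensen's inequality the conditional risk is at most $C\tau^{1/2}$.

(b) Suppose that $G(Z)>1/2$ or $\Wb<1/2$. Since $W(Z)G(Z)\le m\le1$, we have $\Wb\le2$ in both cases. As $S\ge1/n$, the squared error is at most $Cn^{1/5}$.

To bound the probability, let $X_i=\min(W_i,nt)$. Then $E[X_i]\ge7/8$, $E[X_i^2]\le nt^2$ and $\Wb\ge n^{-1}\sum_{i=1}^nX_i-1/8$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
P(\Wb<1/2)\le P\Big(\frac1n\sum_{i=1}^nX_i\le E[X_1]-\frac14\Big)\le e^{-1/(32t^2)} .
\]
Because $nt^2\ge49/64$, we also have $(n+1)2^{-n}\le Ce^{-c/t^2}$. This event therefore contributes at most $Cn^{1/5}e^{-c/t^2}$.

(c) Suppose that $\tau\le1$, $G(Z)\le1/2$ and $\Wb\ge1/2$. Then $v\le3$ and $\|b_{\hat h}\|^2\le CQ^{4/5}$. With $g=v^{1/5}$, condition \eqref{plug} gives $g^2/\hat h^2\le C\Wb^{9/5}(v/Q)^{2/5}$. The factor $\Wb^{9/5}$ is absorbed by the factor $\Wb^{\,-2}$ arising from \eqref{dec1}. Using \eqref{interp} and \eqref{noise}, we obtain
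\[
\|\hat f_{\hat h}-f\|^2\le C\left[Q^{4/5}+\{1+(v/Q)^{2/5}\}N(g)+m^{8/5}+\varphi_\xi(0)^2\right].
\]
By \eqref{moments}, \eqref{noise} and the Cauchy--Schwarz inequality, the right-hand side has conditional mean at most $C(v^{4/5}+m^{8/5})$. By \eqref{vbound} and \eqref{mbound}, this event contributes at most $C(t^{8/5}+E[\tau^{8/5};\tau\le1])$.

Adding the three contributions proves the bound in \eqref{up2} for both values of $k$. When $k=2$, $n\tau$ is the second largest inverse weight, so \eqref{tails} gives
\[
E[\tau^2;\tau>t]\le\frac1{n^2}\sum_{i<j}E[W_iW_j;W_i>nt,W_j>nt]\le\frac{t^2}2 .
\]
Hence $E[\tau^{8/5}]\le Ct^{8/5}$, and \eqref{up3} follows.

\section{Proof of Theorem \ref{th:lower}}

We keep the notation of Appendix A, with $k=1$. By (A.5) and \eqref{kernel},
\begin{equation}\label{biaslow}
\|f\|\ge c,\qquad\|b_h\|\ge c\min(h,1)^2\quad\mbox{for all }h>0 .
\end{equation}
Condition on a value of $Z$ for which $\tau\ge At$, where $A\ge2$ will be chosen last. Then $\bar\tau\ge At$. By \eqref{mbound} and \eqref{vbound}, $m\le\bar\tau/A$, $\kappa\le2$ and $\min(1,v+m^2)\le4\bar\tau^2$.

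Apply Markov's inequality to $\Wb-\tau\ge0$, whose conditional mean is at most $2$, and to \eqref{sup}. With conditional probability at least $1/2$ we have both
\begin{equation}\label{good}
\Wb\le\tau+8\qquad\mbox{and}\qquad\sup_{h\ge\bar\tau^{2/5}}\|\Delta_h\|\le C_1\bar\tau^{4/5},
\end{equation}
where $C_1$ does not depend on $A$. We claim that \eqref{good} implies
\begin{equation}\label{allh}
\ISE(h)\ge c\max(\bar\tau^{8/5},\bar\tau^2/h)\qquad\mbox{for all }h>0 .
\end{equation}

\medskip\noindent\emph{Large bandwidths}\\
Since $\|\hat f_h\|^2\le R(K)/h$, there is a constant $H$ such that $\ISE(h)\ge\|f\|^2/4\ge c\bar\tau^{8/5}$ for $h\ge H$. For $h\le H$ we have $\|b_h\|\ge c_2h^2$ by \eqref{biaslow}. Choose $B\ge1$ with $c_2B^2\ge C_1+1$. Then, for $B\bar\tau^{2/5}\le h\le H$,
\[
\ISE(h)^{1/2}\ge\|b_h\|-\|\Delta_h\|\ge\bar\tau^{4/5}.
\]
This proves \eqref{allh} for $h\ge B\bar\tau^{2/5}$, where $\bar\tau^2/h\le\bar\tau^{8/5}$.

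\medskip\noindent\emph{Small bandwidths}\\
The observation $Z$ has weight $\tau/\Wb\ge\bar\tau/9$, so $\hat f_h\ge(\bar\tau/9)K_h(\cdot-Z)$ pointwise. Restrict the error to $(-\infty,Z]$ and use the symmetry of $K$ and \eqref{interp}. This gives
\[
\ISE(h)^{1/2}\ge\frac{\bar\tau}9\left(\frac{R(K)}{2h}\right)^{1/2}-C\left(\frac{\bar\tau}A\right)^{4/5}.
\]
For $h\le B\bar\tau^{2/5}$ we have $\bar\tau h^{-1/2}\ge B^{-1/2}\bar\tau^{4/5}$. If $A$ is large enough, the second term is thus at most half of the first. This completes the proof of \eqref{allh}.

\medskip\noindent\emph{Expectations}\\
Integrating \eqref{allh} gives \eqref{low1}, and also $\MISE(h)\ge cV/h$. If $V\ge t^2$, then $t^2+E[\bar\tau^2]\le(2+A^2)V$. By \eqref{stoch},
\[
\|b_h\|^2\le2\,\MISE(h)+CV/h\le C\,\MISE(h).
\]
Hence $\MISE(h)\ge c\{\min(h,1)^4+V/h\}\ge cV^{4/5}$, because $V\le1$. This is \eqref{low2}.

\section{Proof of Theorem \ref{th:rates}}

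Put $t=(Mn^{1-p})^{1/p}$. The three rates are of the orders $t^{8/5}$, $t^{8/5}+t^p$ and $t^{4p/5}$.

\medskip\noindent\emph{Upper bounds}\\
For $f\in\mathcal F_p$ we have $E[W\min(W,nt)]\le M(nt)^{2-p}=nt^2$, so (A.4) holds for large $n$. The exponential terms in Theorem \ref{th:upper} are negligible, and \eqref{up3} gives the upper bound in \eqref{rate1}.

Next, $E[\tau^p]\le n^{1-p}M=t^p$. If $p\ge8/5$, Jensen's inequality gives $E[\tau^{8/5}]\le t^{8/5}$. If $p<8/5$, then $\min(\tau^{8/5},\tau^{1/2})\le\tau^p$. So \eqref{up2} gives the upper bound in \eqref{rate2}. Finally $\bar\tau^2\le\tau^p$ and $t^2\le t^p$, so \eqref{up1} with $h=t^{p/5}$ gives the upper bound in \eqref{rate3}.

\medskip\noindent\emph{Lower bounds}\\
Let $\psi$ be an infinitely differentiable density with compact support in $[0,\infty)$, dilated so that $R(\psi'')\le L/2$. For large $T$ define
\begin{equation}\label{bumps}
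f_T(y)=(1-\varepsilon)\psi(y-z)+\frac\varepsilon\ell\,\psi\Big(\frac{y-a}\ell\Big),\qquad\varepsilon=\delta T^{1-p},\quad\ell=\varepsilon^{2/5},
\end{equation}
with $a=1$, $z=T^{1/r}$ and $\delta=(M-1)/2$. We call the two terms the main and the small component. Their supports are disjoint, so $R(f_T'')\le2R(\psi'')\le L$.

As $T\to\infty$ we have $\mu_\omega/T\to1$. Thus $W\to1$ uniformly on the main component and $W/T\to1$ uniformly on the small one. It follows that $E[W^p]=\int W^{p-1}f_T\to1+\delta<M$. Likewise $E[W^p]\to1$ under $f_T^0=\psi(\cdot-z)$. Also $|\varphi_{f_T}|\ge(1-\varepsilon)|\varphi_\psi|-\varepsilon$. The rest of the proof uses only the following facts, valid for large $T$:
\begin{itemize}
\item[(i)] $f_T$ and $f_T^0$ belong to $\mathcal F$, and $f_T$ satisfies (A.5) with a fixed $u_0$;
\item[(ii)] $W\asymp T$ on the small component, and an observation falls there with probability $\pi_T\asymp\varepsilon/T\asymp T^{-p}$.
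\end{itemize}

First take $T=C'nt$, with $C'$ so large that $\tau\ge At$ whenever the small component is observed. Then $n\pi_T\asymp1$ and $\varepsilon\asymp t$. Hence $P(\tau\ge At)\ge c$, and \eqref{low1} gives $E[\inf_h\ISE(h)]\ge ct^{8/5}$.

Under this $f_T$, the small component is not observed with probability $(1-\pi_T)^n\ge c$. Given that event, the sample has the same law as under $f_T^0$. Therefore every estimator satisfies
\[
E_{f_T}\|\tilde f-f_T\|^2+E_{f_T^0}\|\tilde f-f_T^0\|^2\ge\tfrac12(1-\pi_T)^n\|f_T-f_T^0\|^2\ge c\,\varepsilon^2/\ell\ge ct^{8/5}.
\]
This completes \eqref{rate1}.

Next take $T=C'n$, with $C'$ so large that $\tau\ge1$ whenever the small component is observed. Then $P(\tau\ge1)\ge cn^{1-p}\ge ct^p$. Now \eqref{low1} gives $E[\inf_h\ISE(h)]\ge ct^p$, which completes \eqref{rate2}.

If $p<2$, this second density has $V\ge ct^p\ge t^2$ for large $n$, and \eqref{low2} completes \eqref{rate3}. If $p=2$, the lower bound in \eqref{rate3} follows from \eqref{rate2}, since $\inf_h\MISE(h)\ge E[\inf_h\ISE(h)]$.

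\section{Proofs of Theorem \ref{th:rt} and Corollary \ref{cor:gamma}}

Suppose that $P(W>x)\le Cx^{-p}$ for all $x>0$, with $1<p<2$. Integrating this tail gives $E[W\min(W,T)]\le CT^{2-p}$. So (A.4) holds for large $n$ with $t=C_0n^{-(p-1)/p}$ and a large constant $C_0$. Moreover $P(\tau>x)\le C(t/x)^p$, and a second integration gives
\begin{equation}\label{weak}
E[\bar\tau^2]\le Ct^p,\qquad
E[\min(\tau^{8/5},\tau^{1/2})]\le C\begin{cases}t^{8/5},&p>8/5,\\ t^{8/5}\log n,&p=8/5,\\ t^p,&p<8/5.\end{cases}
\end{equation}

\medskip\noindent\emph{Proof of Theorem \ref{th:rt}}\\
For $f\in\mathcal G$, Taylor's formula at the origin gives $f(y)\le Cy^{3/2}$ and $F(y)\le Cy^{5/2}$. Hence $c\le\mu_\omega\le1$, $f_Y\le C$ and
\[
P(W>x)\le x^{-1}E[W;W>x]\le x^{-1}F(x^{-1/r})\le Cx^{-p}.
\]
Since $r\ne25/6$ means $p\ne8/5$, Theorem \ref{th:upper} and \eqref{weak} give all the upper bounds for non-random and for plug-in bandwidths.

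It remains to pass to $\hat h_{\textup{RT}}$. With $k$ as in Appendix A, let $D^2=\min_bn^{-1}\sum_{i\ge k}(Y_{(i)}-b)^2$. Since $W\ge\mu_\omega$ on $(0,1]$,
\[
cD^2/\Wb\le\hat\sigma^2\le1 .
\]
For any fixed $d_0>0$, the rule-of-thumb therefore agrees on $\{D\ge d_0\}$ with a plug-in bandwidth.

For $j\in\{n-1,n\}$, the points of $[0,1]^j$ within distance $x\sqrt n$ of the diagonal lie in a cylinder of volume at most $\sqrt n\,(Cx)^{j-1}$. Use $f_Y\le C$ and, when $k=2$, a union bound over the deleted index. This yields $P(D\le x)\le(Cx)^{n-2}$ for $0<x\le1$. Summing over dyadic ranges of $D$, we get $E[D^{-2};D<d_0]\le C4^{-n}$ if $d_0$ is small enough. The squared error is always at most $C+Cn^{1/5}\Wb^{1/2}/D$, and $E[\Wb]\le1$. By the Cauchy--Schwarz inequality, $\{D<d_0\}$ contributes $O(n^{1/5}2^{-n})$ to the risk.

For the lower bounds, fix $\psi$ with support in $[0,1/4]$ and let $L\ge2R(\psi'')$. In \eqref{bumps} take $\delta=1$, $z=1/2$ and $a=\ell$. Then $\ell=T^{-1/r}$, and facts (i) and (ii) of Appendix C hold with $\mathcal F=\mathcal G$. The argument given there applies without change.

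\medskip\noindent\emph{Proof of Corollary \ref{cor:gamma}}\\
Condition (A.3) holds for some $L$ because $\beta>5/2$. The variable $Y$ has a gamma distribution with shape $\beta+r$. Hence $P(W\ge x)\sim Cx^{-p}$ as $x\to\infty$, with $p=1+\beta/r\in(1,2)$. Here $t^{8/5}\asymp a_n$ and $t^p\asymp n^{-\beta/r}$. The upper bounds follow from Theorem \ref{th:upper} and \eqref{weak}.

For large $n$ we also have $P(\tau\ge x)\ge c(t/x)^p$ for all $x\ge t$. Consequently $V\ge ct^p\ge t^2$ and
\[
E[\bar\tau^{8/5};\tau\ge At]\ge ct^p\int_{At}^1x^{3/5-p}dx .
\]
Theorem \ref{th:lower} now gives the lower bounds in all three cases.

\section{Proof of Theorem \ref{th:cv}}

Fix $n\ge2$. Since $\log W$ is not essentially bounded, there is $a>0$ such that both
\[
I=\{y:a\le W(y)\le2a\}\qquad\mbox{and}\qquad J=\{y:W(y)\le a/(10n)\}
\]
have positive probability under $f_Y$. Let $\Omega$ be the event that $Y_1,Y_2\in I$ and $Y_3,\ldots,Y_n\in J$. On $\Omega$,
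\[
w_1\ge\frac14,\qquad w_1+w_2\ge\frac{20}{21},\qquad\min\Big(\frac{w_2}{1-w_1},\frac{w_1}{1-w_2}\Big)\ge\frac{10}{11}.
\]
Choose $u_1>0$ with $K(u_1)\ge9K(0)/10$, and put $h_1=|Y_1-Y_2|/u_1$. We have $\|\hat f_h\|^2\le R(K)/h\le K(0)/h$. Keeping only the terms with $\{i,j\}=\{1,2\}$ in the double sum gives
\[
\CV(h_1)\le\frac{K(0)}{h_1}\Big(1-2\cdot\frac{20}{21}\cdot\frac{10}{11}\cdot\frac9{10}\Big)\le-\frac{K(0)}{2h_1}.
\]
On the other hand, $\CV(h)\ge-2K(0)/h$ for every $h$. Hence $\hat h_{\CV}\le4h_1$ on $\Omega$, and there
\[
\ISE(\hat h_{\CV})\ge\frac{w_1^2R(K)}{2\hat h_{\CV}}-\|f\|^2\ge\frac c{|Y_1-Y_2|}-\|f\|^2 .
\]
Let $\phi=\min(f_Y,1)1_I$, a nonzero element of $L_2(\mathbb R)$. The function $\rho(x)=\int\phi(y)\phi(y+x)dy$ is nonnegative and continuous, with $\rho(0)>0$. Therefore
\[
E\left[|Y_1-Y_2|^{-1};\Omega\right]\ge P(Y\in J)^{n-2}\int\frac{\rho(x)}{|x|}\,dx=\infty ,
\]
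which proves the theorem.

\end{document}
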